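# When Does Mean Absolute Error Survive Bootstrapping?

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine, up to constants, the minimax mean absolute error of estimating $q^\star$ from a batch of transitions. The value class is an arbitrary finite set whose approximation error is measured in any $\mathsf{VE}_p$. The only coverage assumption is a one-step density ratio bound.

   **Context:** Li et al. (2026) obtain a constant-factor oracle inequality for mean absolute error in regression. With bootstrapping, the guarantees we know of require Bellman completeness, a linear or convex class, or a different coverage condition. Our constants depend on the discount, the ratio bound and $p$.

2. When the data come from the discounted occupancy of the evaluated policy, we show that a mean absolute approximation error $\varepsilon$ becomes $(2+o(1))\,\varepsilon\log(1/\varepsilon)/\log(1/\gamma)$ for the best estimator.

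   **Context:** For squared error, this distribution makes the Bellman operator a contraction (van der Laan & Kallus, 2025). For absolute error, our result rules out every constant approximation factor.

3. The greedy policy of our estimator has minimax optimal suboptimality up to logarithmic factors.

   **Context:** Our upper and lower bounds for policies match up to constants when the critical exponent defined below is smaller than $\min\{p,2\}$. Otherwise a logarithmic gap remains.

## Abstract

In contextual bandits, mean absolute error bounds the suboptimality of a greedy policy more tightly than root mean squared error does. We ask whether a small absolute approximation error remains useful once values are learned from transitions. Suppose that one transition inflates the data distribution by at most a factor $\omega$, and let $\kappa=\log\omega/\log(1/\gamma)$. We prove that an $L_p$ approximation error $\varepsilon$ can be turned into mean absolute error $O(\varepsilon)$ exactly when $p>\kappa$ or $p=\kappa\in(1,2]$. In the remaining cases, the optimal error is $\varepsilon\log(1/\varepsilon)$, $\varepsilon\log^{1/2-1/p}(1/\varepsilon)$ or $\varepsilon^{p/\kappa}$. We also determine the statistical rate, which changes at $\kappa=2$. The upper bounds hold for control with arbitrary finite classes and do not use Bellman completeness.

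## 1 Introduction

Ayoub et al. (2025) compare the value errors $\mathsf{VE}_p$ as objectives for decision making. They advocate the mean absolute error (MAE, $p=1$) over the mean squared error (MSE, $p=2$). Their theorems concern realizable contextual bandits, and for reinforcement learning (RL) they point to analyses of fitted $Q$-iteration that assume Bellman completeness (Chen & Jiang, 2019; Ayoub et al., 2024).

If MAE is the objective, then a value class should count as good when one of its members has small MAE. In regression, such a class is enough: Li et al. (2026) come within a factor of three of its best member, although squared loss and log-loss minimization do not. We ask the corresponding question for RL. *If some candidate is close to $q^\star$ in $\mathsf{VE}_p$, how well can a learner predict and act from transitions alone?*

Earlier work on such questions uses squared or uniform error. Tsitsiklis & Van Roy (1997) bound the approximation factor of on-policy linear temporal difference learning, and Mou et al. (2020) and Amortila et al. (2023) study optimal factors for linear classes. For general classes, realizability and ordinary concentrability do not suffice (Foster et al., 2022). Xie & Jiang (2021) obtain an $n^{-1/4}$ rate under a bound on every transition density. Jia et al. (2024) analyze finite-horizon evaluation through the concentrability of an aggregated model.

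We assume only that the data distribution grows by at most a factor $\omega$ in one step. The answer is then governed by the exponent $\kappa$ that solves $\gamma^\kappa\omega=1$. The threshold for MAE is $\kappa=1$, which is the case of discounted on-policy data, and there MAE loses a logarithm. The threshold for MSE is $\kappa=2$, and there MSE loses only a constant.

## 2 Definitions

### 2.1 Problem: Batch RL under One-Step Coverage

Consider a Markov decision process with discount $\gamma\in(0,1)$ and rewards in $[0,1-\gamma]$, so that all values lie in $[0,1]$. Each state offers a nonempty subset of a finite action set, and $\mathcal X$ denotes the set of available state-action pairs. Policy evaluation is the special case with one action per state. All functions and policies are measurable.

The learner receives a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $n$ i.i.d. transitions $(X_t,R_t,S_t')$ with $X_t\sim\mu$. For an initial distribution $\nu$, let
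$$
\mathsf{VE}_p(f)=\int|f-q^\star|^p\,d\mu,\qquad \mathrm{Subopt}(\pi)=\int(v^\star-v^\pi)\,d\nu .
$$
Fix $\omega>1$, $p\in[1,\infty)$, $\varepsilon\in[0,1]$, $M\ge2$ and $n\ge\log M$.

**Assumption 1 (One-step coverage).** Let $S_0\sim\nu$. For every deterministic policy $\pi$, the laws of $(S_1',\pi(S_1'))$ and $(S_0,\pi(S_0))$ are at most $\omega\mu$.

**Assumption 2 (Approximate realizability).** $|\mathcal F|\le M$ and $\min_{f\in\mathcal F}\mathsf{VE}_p(f)\le\varepsilon^p$.

The condition on $\nu$ matters only for statements about policies. Define the *critical exponent*
$$
\kappa=\frac{\log\omega}{\log(1/\gamma)} .
$$

In policy evaluation with kernel $P$, the inequality $\mu P\le\mu/\gamma$ holds exactly when $\mu$ is the discounted occupancy of some distribution, namely $(\mu-\gamma\mu P)/(1-\gamma)$. Discounted on-policy data therefore correspond to $\kappa=1$. In control, stationary data from the uniform policy on $A$ actions satisfy the transition condition with $\omega=A$.

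### 2.2 Solution: Betting on Temporal Differences

Let $\tau\in(0,1]$ and $\eta>0$. Let $\varphi$ be odd, continuous and nondecreasing, with $\eta\varphi(1/\tau)\le1/2$. Starting from uniform weights $w_1$ on $\mathcal F$, repeat the following for $t=1,\dots,n$.

1. For each $x$, define $g_t(x)$ as the smallest $g\in[0,1]$ satisfying
$$\sum_{f\in\mathcal F}w_t(f)\,\varphi\Big(\frac{f(x)-g}{\tau}\Big)=0 .$$
2. Compute $\delta_t=R_t+\gamma\max_a g_t(S_t',a)-g_t(X_t)$.
3. Update
$$w_{t+1}(f)=w_t(f)\Big[1+\eta\,\varphi\Big(\frac{f(X_t)-g_t(X_t)}{\tau}\Big)\delta_t\Big].$$

Return $\hat q=\frac1n\sum_tg_t$ and a greedy policy $\hat\pi$ for $\hat q$.

The root in step 1 exists by the intermediate value theorem. It minimizes the weighted loss $\sum_fw_t(f)\Phi((f(x)-g)/\tau)$, where $\Phi(y)=\int_0^y\varphi$.

Step 3 is the Prod update of Cesa-Bianchi et al. (2007). Predicting so that the total wealth of the bettors cannot grow is the idea of defensive forecasting (Vovk et al., 2005). Multiplicative weights have recently been combined with pointwise weighted quantiles for hypothesis selection (Kale et al., 2026; Aamand et al., 2026). Our contribution to this scheme is a loss that is compatible with the Bellman operator, together with its analysis.

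### 2.3 Matching the Loss to the Critical Exponent

Write $L(x)=\log(e/x)$. For $y\ge0$, we use
$$
\varphi(y)=\begin{cases}\min\{y,1\},&\kappa<1,\\ \log\max\{y,1\},&\kappa=1,\\ y^{\kappa-1}\theta(y),&\kappa>1,\end{cases}
$$
where $\theta=0$ on $[0,1]$ and
$$
\theta(y)=(1-y^{-b})+\tau^b(y^b-1)+\frac{\log y}{L(\tau)}\qquad(y\ge1).
$$
The step size is $\eta=c_1\zeta/\tau$, where
$$
\zeta=\begin{cases}\tau^2,&\kappa<2,\\ \tau^2/L(\tau),&\kappa=2,\\ \tau^\kappa,&\kappa>2.\end{cases}
$$
The small positive constants $b,c_1$ depend only on $(\gamma,\omega,p)$ and are chosen in Appendix B.

We make one adjustment. If $1\le\kappa<\min\{p,2\}$, we first enlarge $\omega$ so that $\kappa$ moves halfway to $\min\{p,2\}$. This preserves Assumption 1 and the rates below.

The reason for this choice of loss is that the algorithm controls the average of $\Phi(y)-\omega\Phi(\gamma y)$, where $y$ is the scaled prediction error. This expression vanishes identically for $\Phi(y)=|y|^\kappa$. The slowly increasing factor $\theta$ makes it positive for $|y|>1$.

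## 3 The Critical Exponent Decides Which Objective Survives

Let $(S_t)_{t\ge0}$ be the states visited by $\hat\pi$ from $\nu$. By induction, Assumption 1 bounds the law of $(S_t,\pi(S_t))$ by $\omega^{t+1}\mu$ for every deterministic $\pi$. The performance difference identity and greediness give the standard bound (cf. Munos, 2007)
$$
\begin{aligned}
\mathrm{Subopt}(\hat\pi)&\le2\sum_{t\ge0}\gamma^t\,\mathbb E_{S_t}\max_a|\hat q-q^\star|(S_t,a)\\
&\le2\,\mathsf{VE}_{p}(\hat q)^{1/p}\sum_{t\ge0}\gamma^t\omega^{(t+1)/p}.
\end{aligned}\tag{1}
$$
The last series converges exactly when $p>\kappa$. Our results show that this threshold applies to every learner, and they identify the rates at and below it.

Let $\xi=(\log M)/n$, and define
$$
\mathrm{App}(\varepsilon)=\begin{cases}
\varepsilon,&p>\kappa\ \text{ or }\ p=\kappa\in(1,2],\\
\varepsilon L(\varepsilon),&p=\kappa=1,\\
\varepsilon L(\varepsilon)^{1/2-1/p},&p=\kappa>2,\\
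\varepsilon^{p/\kappa},&p<\kappa,
\end{cases}
\qquad
\mathrm{Est}(\xi)=\begin{cases}
\sqrt\xi,&\kappa<2,\\
\sqrt{\xi L(\xi)},&\kappa=2,\\
\xi^{1/\kappa},&\kappa>2,
\end{cases}
$$
with $\mathrm{App}(0)=0$. Both functions take values in $[0,1]$. Throughout, $c$ and $C$ denote positive constants depending only on $(\gamma,\omega,p)$.

### 3.1 Positive Results

Run the algorithm with $\tau=\max\{\mathrm{App}(\varepsilon),\mathrm{Est}(\xi)\}$.

**Theorem 1.** Under Assumptions 1 and 2,
$$
\mathbb E\,\mathsf{VE}_1(\hat q)\le C\big(\mathrm{App}(\varepsilon)+\mathrm{Est}(\xi)\big).
$$

**Theorem 2.** Under the same assumptions, $\mathbb E\,\mathrm{Subopt}(\hat\pi)\le C\tau L(\tau)$. If $\kappa<\min\{p,2\}$, then $\mathbb E\,\mathrm{Subopt}(\hat\pi)\le C(\varepsilon+\sqrt\xi)$.

The proofs are in Appendix B. If $\xi$ is replaced by $(\log M+\lambda)/n\le1$, the same bounds hold with probability at least $1-e^{-\lambda}$.

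The coverage condition of Xie & Jiang (2021) implies Assumption 1. In the realizable case, Theorem 2 improves on their dependence on $n$ whenever $\kappa<4$, under a weaker assumption. For $\kappa>4$, Theorem 3 below shows that their rate is impossible under Assumption 1 alone.

**Remark.** The learner need not know $\varepsilon$. It can keep weights on pairs $(f,j)$, where $j$ indexes $J$ choices of $(\varphi,\tau,\eta)$, and balance the bets $\eta_j\varphi_j((f(x)-g)/\tau_j)$ in step 1. The proofs apply to each $j$ with $MJ$ in place of $M$, and they use only $\tau_j\ge\max\{\mathrm{App},\mathrm{Est}\}$. A dyadic grid for $\tau$ therefore adds $O(\log\log n)$ to $\log M$.

### 3.2 Negative Results

**Theorem 3.** For every estimator $\tilde q$, there is a finite policy evaluation problem satisfying Assumptions 1 and 2 on which
$$
\mathbb E\,\mathsf{VE}_1(\tilde q)\ge c\big(\mathrm{App}(\varepsilon)+\mathrm{Est}(\xi)\big).
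$$
For every learner that returns a policy $\tilde\pi$, there is a finite problem satisfying both assumptions, with at most two actions per state, on which
$$
\mathbb E\,\mathrm{Subopt}(\tilde\pi)\ge c\big(\varepsilon^{\min\{1,p/\kappa\}}+\mathrm{Est}(\xi)\big).
$$
Both statements hold even if the learner is randomized and knows $\mu$ and $\nu$.

Theorems 1 and 3 match for every $(\gamma,\omega,p)$, including all the critical cases.

The proof is in Appendix C. The estimation term comes from chains with geometrically decreasing mass. Its exponent, and the threshold $\gamma^2\omega=1$, also appear in open-loop planning (Bubeck & Munos, 2010).

The approximation term needs only two candidates. We hide a martingale in the values, so that the correct candidate misses only the latest increment while the learner misses the whole sum. The increments are concealed by random labels on a large state space, a device used by Mou et al. (2020) and Foster et al. (2022).

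## 4 Exact Constants for Mean Absolute Error

Take $p=1$ and fix $M\ge2$. Let $\mathcal R(\varepsilon)$ be the limit as $n\to\infty$ of the minimax value of $\mathbb E\,\mathsf{VE}_1$ under Assumptions 1 and 2. The limit exists by monotonicity. The worst-case problem may depend on $n$.

**Proposition 4.** As $\varepsilon\to0$,
$$
\mathcal R(\varepsilon)=(2+o(1))\cdot\begin{cases}\dfrac{\varepsilon}{1-\gamma\omega},&\gamma\omega<1,\\[10pt] \dfrac{\varepsilon\log(1/\varepsilon)}{\log(1/\gamma)},&\gamma\omega=1.\end{cases}
$$
The same formulas hold when only policy evaluation problems are allowed.

The proof is in Appendix D. The constant two parallels the optimal factor in improper density estimation (Bousquet et al., 2019).

In particular, consider discounted on-policy data with any $\gamma\in(0,1)$. Even for two candidates, no estimator satisfies
$$
\mathbb E\,\mathsf{VE}_1(\tilde q)\le C_\gamma\min_{f\in\mathcal F}\mathsf{VE}_1(f)+o_n(1)
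$$
uniformly over problems. Theorem 1 gives exactly such a bound when the approximation error is measured by root MSE instead.

## 5 Conclusion

Under one-step coverage, an approximation error in MAE passes through bootstrapping with a constant factor if and only if $\gamma\omega<1$. For an approximation error in root MSE, the condition is $\gamma^2\omega\le1$. When $\kappa>1$, a loss that grows like $|y|^\kappa$ attains the optimal rates.

Three limitations remain. We have not optimized the dependence of the constants on the horizon. The policy bounds leave a logarithmic gap when $\kappa\ge\min\{p,2\}$. Finally, the algorithm enumerates $\mathcal F$, so it is not efficient for large parametric classes.

---

# Supplementary Materials

## A Additional Notation

Fix $f\in\mathcal F$ with $\mathsf{VE}_p(f)\le\varepsilon^p$. With the dataset held fixed, let $\bar{\mathbb E}$ average over a uniform index $t\in\{1,\dots,n\}$ and a fresh transition $(X,R,S')$. Set
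$$
y=\frac{q^\star(X)-g_t(X)}\tau,\qquad z=\frac{f(X)-g_t(X)}\tau,\qquad d=y-z=\frac{q^\star(X)-f(X)}\tau .
$$
All three lie in $[-1/\tau,1/\tau]$, and $\bar{\mathbb E}|d|^p\le(\varepsilon/\tau)^p$. Define
$$
G(y)=\Phi(y)-\omega\Phi(\gamma y),\qquad B(y,z)=\Phi(y)-\Phi(z)-\varphi(z)(y-z).
$$
The function $G$ is even, with $G(0)=0$ and $G'(y)=\varphi(y)-\gamma\omega\varphi(\gamma y)$.

## B Proof of the Positive Results

Lemma 6 in Appendix E provides a random variable $\Xi$ with $\mathbb Ee^\Xi\le M$ such that
$$
\bar{\mathbb E}G(y)\le\bar{\mathbb E}B(y,z)+\frac{2\eta}\tau\,\bar{\mathbb E}\varphi(z)^2+\frac{\Xi}{n\eta\tau}.\tag{2}
$$
Thus $\mathbb E\,\Xi\le\log M$, and $\Xi\le\log M+\lambda$ with probability at least $1-e^{-\lambda}$.

Jensen's inequality gives $\mathsf{VE}_1(\hat q)\le V:=\tau\bar{\mathbb E}|y|$. The choice of $\tau$ gives $\tau\ge\varepsilon$ and $\zeta\ge\xi$. For $\kappa=2$, the latter uses $\tau\ge\xi$, which implies $L(\tau)\le L(\xi)$.

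### Proof of Theorem 1

**Case $\kappa<1$.** For $y\ge0$ we have $G'(y)\ge(1-\gamma\omega)\varphi(y)$, so $G(y)\ge(1-\gamma\omega)(|y|-1)$. Since $|\varphi|\le1$, we also have $B(y,z)\le2|d|$. For any $\tau\in(0,1]$ and $\eta\le1/2$, inequality (2) gives
$$
(1-\gamma\omega)(V-\tau)\le2\varepsilon+2\eta+\frac{\Xi}{n\eta}.\tag{3}
$$
Taking $\eta=\tau/2$ yields $\mathbb EV\le C\tau$.

**Case $\kappa=1$.** By the adjustment in Section 2.3, this case arises only for $p=1$. On $[0,\infty)$ we have $G'\ge0$, and $G'(y)=\log(1/\gamma)$ for $y\ge1/\gamma$. Moreover, $B(y,z)\le2|d|\log(1/\tau)$ and $\varphi(z)^2\le|z|\le|y|+|d|$. For any $\tau\in(0,1]$ and $\eta$ with $\eta\log(1/\tau)\le1/2$, inequality (2) gives
$$
\Big(V-\frac\tau\gamma\Big)\log\frac1\gamma\le2\varepsilon\log\frac1\tau+\frac{2\eta}\tau(V+\varepsilon)+\frac\Xi{n\eta}.\tag{4}
$$
Take $\eta=c_1\tau$ with $c_1=\min\{1,\tfrac14\log(1/\gamma)\}$. This is admissible because $\tau\log(1/\tau)\le1/e$. Since $\varepsilon\log(1/\tau)\le\mathrm{App}(\varepsilon)\le\tau$, we obtain $\mathbb EV\le C\tau$.

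**Case $\kappa>1$.** Write $\ell=L(\tau)$ and
$$
Q(y)=|y|^{\kappa-b}+\tau^b|y|^{\kappa+b}+|y|^\kappa/\ell .
$$
We require $b\le\min\{1,\kappa-1\}$, and also $b\le|\kappa-2|$ if $\kappa\ne2$. Step 3 imposes one more restriction on $b$.

First observe that
$$
\bar{\mathbb E}|d|^\kappa\le1.\tag{5}
$$
For $p\ge\kappa$, this follows from $\varepsilon\le\tau$. For $p<\kappa$, it follows from $\bar{\mathbb E}|\tau d|^\kappa\le\bar{\mathbb E}|\tau d|^p\le\varepsilon^p\le\tau^\kappa$.

On $(1,1/\tau]$, both $\theta(y)$ and $y\theta'(y)=by^{-b}+b(\tau y)^b+1/\ell$ lie in $[0,3]$. Hence, on $[-1/\tau,1/\tau]$,
$$
|\varphi(y)|\le3|y|^{\kappa-1},\qquad 0\le\varphi'(y)\le3\kappa|y|^{\kappa-2}\quad\text{a.e.}\tag{6}
$$
Since $\zeta\le\tau^\kappa$, we have $\eta\varphi(1/\tau)\le3c_1$. The step size is therefore admissible for $c_1\le1/6$.

*Step 1: the left side of (2).* Because $\omega\gamma^\kappa=1$, for $y\ge0$,
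$$
G'(y)=y^{\kappa-1}\big(\theta(y)-\theta(\gamma y)\big)\ge0 .
$$
For $y\ge1/\gamma$,
$$
\theta(y)-\theta(\gamma y)=(\gamma^{-b}-1)y^{-b}+(1-\gamma^b)(\tau y)^b+\frac{\log(1/\gamma)}\ell ,
$$
so $G'(y)\ge cQ'(y)$ there. Integrating, and using $Q(1/\gamma)\le3\gamma^{-\kappa-1}$, gives
$$
G(y)\ge cQ(y)-C\qquad\text{for all }y.
$$

*Step 2: the variance term.* We claim that $\zeta\tau^{-2}|z|^{2\kappa-2}\le1+Q(z)$.

- For $\kappa<2$, the left side is $|z|^{2\kappa-2}$, and $2\kappa-2\le\kappa-b$.
- For $\kappa=2$, it is $z^2/\ell$.
- For $\kappa>2$, it is $|z|^\kappa|\tau z|^{\kappa-2}\le|z|^\kappa|\tau z|^b$.

Next, $Q(z)\le2^{\kappa+1}(Q(y)+Q(d))$ and $Q(d)\le1+3|d|^\kappa$. Together with (5) and (6), these bounds give
$$
\frac{2\eta}\tau\bar{\mathbb E}\varphi(z)^2\le Cc_1\big(1+\bar{\mathbb E}Q(y)\big),
$$
where $C$ does not depend on $c_1$.

*Step 3: the approximation term.* We show that, for every $\vartheta\in(0,1)$,
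$$
\bar{\mathbb E}B(y,z)\le C\vartheta\,\bar{\mathbb E}Q(y)+C_\vartheta,\tag{7}
$$
where $C_\vartheta$ may also depend on $\vartheta$.

If $\kappa\le2$, then (6) makes $\varphi$ Hölder continuous of order $\kappa-1$ on $[-1/\tau,1/\tau]$, with a constant depending only on $\kappa$. Thus $B(y,z)\le C|d|^\kappa$, and (5) gives (7).

If $\kappa>2$, then (6) gives $B(y,z)\le C(|y|^{\kappa-2}d^2+|d|^\kappa)$. The second term is handled by (5). For the first we use Young's inequality.

- If $p=\kappa$, then
$$|y|^{\kappa-2}d^2\le\vartheta|y|^\kappa/\ell+C_\vartheta\,\ell^{\kappa/2-1}|d|^\kappa .$$
Here $\ell^{\kappa/2-1}\bar{\mathbb E}|d|^\kappa\le(\mathrm{App}(\varepsilon)/\tau)^\kappa\le1$, because $\ell\le L(\varepsilon)$ when $\varepsilon>0$.

- If $p>\kappa$, let $\alpha=(\kappa-2)p/(p-2)<\kappa$ and require $b\le\kappa-\alpha$. Then
$$|y|^{\kappa-2}d^2\le\vartheta|y|^\alpha+C_\vartheta|d|^p\le\vartheta(1+|y|^{\kappa-b})+C_\vartheta|d|^p,$$
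and $\bar{\mathbb E}|d|^p\le1$.

- If $p<\kappa$, let $\bar p=\max\{p,(\kappa+2)/2\}\in(2,\kappa)$ and $\alpha=(\kappa-2)\bar p/(\bar p-2)>\kappa$. Require $b\le\alpha-\kappa$. Since $|\tau y|,|\tau d|\le1$,
$$|y|^{\kappa-2}d^2\le\tau^{-\kappa}\big(\vartheta|\tau y|^\alpha+C_\vartheta|\tau d|^{\bar p}\big)\le\vartheta\tau^b|y|^{\kappa+b}+C_\vartheta\tau^{-\kappa}|\tau d|^p,$$
and $\bar{\mathbb E}|\tau d|^p\le\varepsilon^p\le\tau^\kappa$.

This proves (7).

*Step 4: absorption.* Fix $b$. Insert Steps 1–3 into (2), and choose $\vartheta$ and $c_1$ small enough to absorb the terms $\bar{\mathbb E}Q(y)$ on the right. We obtain
$$
\bar{\mathbb E}Q(y)\le C+\frac{C'\,\Xi}{n\zeta},\qquad\text{and hence}\qquad\mathbb E\,\bar{\mathbb E}Q(y)\le C+C',\tag{8}
$$
where $C'>0$ also depends only on $(\gamma,\omega,p)$. Since $|y|\le1+Q(y)$, it follows that $\mathbb EV\le C\tau$. ∎

### Proof of Theorem 2

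Let $\hat y=(q^\star-\hat q)/\tau$ and $T=\lceil\log(1/\tau)/\log(1/\gamma)\rceil\le CL(\tau)$. In the first line of (1), bound the error by one for $t\ge T$. For $t<T$, use $\gamma^t|\hat y|\le1+(\gamma^t|\hat y|-1)_+$ and change measure to $\mu$. This gives
$$
\mathrm{Subopt}(\hat\pi)\le\frac{2\tau}{1-\gamma}+2\tau T+2\tau\omega\int\sum_{t<T}\omega^t(\gamma^t|\hat y|-1)_+\,d\mu .
$$

If $\kappa\le1$, the integrand is at most $T|\hat y|$, and Theorem 1 applies. If $\kappa>1$, it is at most
$$
|\hat y|\sum_{t\ge0:\ \gamma^{-t}<|\hat y|}\gamma^{-t(\kappa-1)}\le C|\hat y|^\kappa .
$$
By Jensen's inequality and (8), $\mathbb E\int|\hat y|^\kappa d\mu\le L(\tau)\,\mathbb E\bar{\mathbb E}Q(y)\le CL(\tau)$. This proves the first claim.

For the second claim, let $\kappa$ denote the original exponent. If $\kappa<1$, apply (1) with exponent one. If $1\le\kappa<\min\{p,2\}$, the algorithm runs with an enlarged exponent $\kappa'$, and we may take $b<\kappa'-\kappa$. For $p'=\kappa'-b>\kappa$, inequality (8) gives $\mathbb E\,\mathsf{VE}_{p'}(\hat q)\le C\tau^{p'}$. Apply (1) with exponent $p'$ and the original $\omega$. ∎

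## C Proof of the Negative Results

**Setup.** Both constructions have levels $k=1,\dots,K$ and an absorbing sink with reward $(1-\gamma)/2$, and hence value $1/2$. The *main action* leads from level $k$ to level $k-1$, where level $0$ is the sink.

Let $c_0=(1-1/\omega)^2/2$. The main actions of level $k$ share the mass $c_0\omega^{k-K}$ equally. In both constructions, their outflow is spread equally over the next level. Each state in levels $1,\dots,K-1$ therefore receives exactly $\omega$ times its own mass.

For the statements about policies, each state of level $K$ also has an *exit action*. It has the same mass as the main action, pays $(1-\gamma)/2$ and leads to the sink. No transition enters level $K$, so exit actions change no other action values. The distribution $\nu$ spreads mass $c_0$ equally over level $K$ and puts the rest on the sink.

The sink receives the remaining $\mu$-mass, which is at least $1-2c_0/(1-1/\omega)=1/\omega$. Assumption 1 therefore holds.

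We prove the estimation and approximation bounds separately. This suffices because the larger of two terms is at least half their sum.

### C.1 The Estimation Term

**Construction.** Take $m=\lfloor\log_2M\rfloor\ge\frac12\log M$ disjoint deterministic chains, each with one state per level. Set
$$
K=1+\Big\lfloor\frac{\log(1/\xi)}{\log\omega}\Big\rfloor,\qquad W=\sum_{j=0}^{K-1}(\gamma^2\omega)^j,\qquad a_j=\frac{(\gamma\omega)^j}4\sqrt{\frac\xi W}\quad(0\le j<K).
$$
Then $a_j^2\le\xi\omega^j/16\le1/16$. For $\sigma\in\{\pm1\}^m$, the main action at level $K-j$ of chain $i$ pays $(1-\gamma)\,\mathrm{Bernoulli}(\frac12+\sigma_ia_j)$.

Let $\mathcal F$ consist of the $2^m$ resulting functions $q^\star$, so that each problem is realizable. The main action at the top of chain $i$ has value $\frac12+\sigma_i\Gamma$, where
$$
\Gamma=(1-\gamma)\sum_j\gamma^ja_j=\frac{1-\gamma}4\sqrt{\xi W}.
$$

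**Analysis.** For $0\le a\le1/4$, the chi-square bound gives $\mathrm{kl}(\frac12+a,\frac12-a)\le64a^2/3$. If two sign vectors differ in one coordinate, the divergence between their dataset laws is therefore at most
$$
\frac{nc_0}m\cdot\frac{64}3\sum_j\omega^{-j}a_j^2=\frac{4c_0n\xi}{3m}\le\frac43 .
$$
By Pinsker's inequality, under a uniform $\sigma$ every guess of $\sigma_i$ is wrong with probability at least $(1-\sqrt{2/3})/2$.

An estimator yields a guess through the sign of $\tilde q-\frac12$ at the top of chain $i$. A policy yields one through its action there. A wrong guess costs at least $\Gamma$ on mass $c_0/m$. Summing over chains bounds both average risks below by $c\sqrt{\xi W}$.

Finally, $W\ge1$ always, and $W=K\ge cL(\xi)$ if $\kappa=2$. If $\kappa>2$, then
$$
\xi W\ge\xi\omega^{K-1}\gamma^{2(K-1)}\ge\xi^{2/\kappa}/\omega .
$$
Thus $\sqrt{\xi W}\ge c\,\mathrm{Est}(\xi)$ in all cases.

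### C.2 The Approximation Term

**Lemma 5.** Let $\Delta_1,\dots,\Delta_K:[r]\to\mathbb R$ have mean zero under the uniform distribution, and suppose that
$$
\gamma^{k-K}\max_i|\Delta_k(i)|\le\frac{1-\gamma}2\qquad\text{for all }k.\tag{9}
$$
Let $I_1,\dots,I_K$ be independent and uniform on $[r]$, and put $Y_k=\sum_{j\le k}\Delta_j(I_j)$. Suppose that numbers $h_k\in[\min\Delta_k,\max\Delta_k]$ satisfy
$$
c_0\sum_{k=1}^K(\gamma^p\omega)^{k-K}\,\mathbb E|\Delta_k(I_k)-h_k|^p\le\varepsilon^p.\tag{10}
$$
Then, for every $n$ and already with two candidates, the minimax expected MAE is at least
$$
c_0\sum_{k=1}^K(\gamma\omega)^{k-K}\,\mathbb E|Y_k| ,
$$
and the minimax expected suboptimality is at least $c_0\mathbb E|Y_K|/2$.

*Proof.* **Construction.** Fix a large integer $N$. A state of level $k$ consists of a *block* $(i_1,\dots,i_{k-1})\in[r]^{k-1}$ and a *name* in $[rN]$.

For each block, an independent, uniformly random bijection identifies its names with pairs $(i_k,l)\in[r]\times[N]$. We call $i_k$ the hidden digit, $l$ the index and $(i_1,\dots,i_k)$ the word of the state. Draw also a uniform sign $\sigma$. The bijections and the sign define the problem and are not shown to the learner.

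At a state with word $(i_1,\dots,i_k)$, the main action pays a reward in $\{0,1-\gamma\}$ with mean
$$
\frac{1-\gamma}2+\sigma\gamma^{k-K}\Delta_k(i_k),
$$
which is possible by (9). Independently, it moves to a uniformly chosen state with word $(i_1,\dots,i_{k-1})$, or to the sink if $k=1$. By induction on $k$, its value is
$$
q^\star=\frac12+\sigma\gamma^{k-K}\sum_{j\le k}\Delta_j(i_j).
$$
Define two candidates by
$$
f_\pm=\frac12\pm\gamma^{k-K}\Big(h_k+\sum_{j<k}\Delta_j(i_j)\Big)
$$
on main actions, and by $1/2$ elsewhere. They do not depend on the bijections or on $\sigma$. Their values lie in $[0,1]$, being convex combinations of possible values of $q^\star$. The error $\mathsf{VE}_p(f_\sigma)$ equals the left side of (10), so Assumption 2 holds.

**Indistinguishability.** Add an independent test pair $X\sim\mu$ to the dataset. We can generate the resulting $2n+1$ states in three stages. First draw their words, actions and rewards. Then draw $2n+1$ independent uniform indices, ignoring the index for the sink. Finally, apply the bijections to obtain names.

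Let $E$ be the event that all indices are distinct. It is independent of $\sigma$ and of the first stage, and $\mathbb P(E)\ge1-(2n+1)^2/N$.

Condition on $E$, on $\sigma$ and on the first stage. The names are then uniform among the tuples that are distinct within each block. Their law thus depends only on the blocks.

In each transition, the next block is determined by the current block and action. Given these, the hidden digit is uniform. Since $\Delta_k$ has mean zero, the reward of a main action is uniform on $\{0,1-\gamma\}$ under either sign. All other rewards are constant. Consequently, given $E$, the sign $\sigma$ is independent of the dataset, the test pair and the test word taken together.

For all real $a,u$, we have $\frac12(|a-u|+|a+u|)\ge|u|$. Averaging over $\sigma$ gives
$$
\mathbb E|\tilde q(X)-q^\star(X)|\ge\mathbb P(E)\,c_0\sum_k(\gamma\omega)^{k-K}\,\mathbb E|Y_k| .
$$

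For a policy, draw the test state from $\nu$ instead. At level $K$, the two actions have values $\frac12+\sigma Y_K$ and $\frac12$. The same independence gives expected loss at least $\mathbb P(E)c_0\mathbb E|Y_K|/2$.

In each case, some choice of sign and bijections is at least as bad as the average. Letting $N\to\infty$ proves the lemma. ∎

*Completion of the proof of Theorem 3.* Assume $\varepsilon>0$. Apply Lemma 5 with $r=2$ and $h_k=0$, and let $\beta=(1-\gamma)/2$. Increments that are not specified are zero.

1. **Any $p$ and $\kappa$.** Take $K=1$ and $\Delta_1=\pm\beta\varepsilon$. Conditions (9) and (10) hold, and both risks are at least $c\varepsilon$.

2. **$p<\kappa$.** Take $K=1+\lceil p\log(1/\varepsilon)/\log\omega\rceil$ and $\Delta_1=\pm\beta\gamma^{K-1}$. Condition (9) holds, and the left side of (10) is $c_0\beta^p\omega^{1-K}\le\varepsilon^p$. Since $|Y_K|\ge\beta\gamma\varepsilon^{p/\kappa}$, both risks are at least $c\varepsilon^{p/\kappa}$.

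In the two remaining cases, take $K=1+\lfloor\log(1/\varepsilon)/\log(1/\gamma)\rfloor$. Then $K\ge cL(\varepsilon)$ and $\gamma^{1-K}\varepsilon\le1$, which gives (9).

3. **$p=\kappa=1$.** Take $\Delta_1=\pm\beta\varepsilon$. The left side of (10) is $c_0\beta\varepsilon$, and the MAE is at least $c_0\beta\varepsilon K$.

4. **$p=\kappa>2$.** Take $\Delta_k=\pm\beta\varepsilon K^{-1/p}$ for every $k$. The left side of (10) is $c_0(\beta\varepsilon)^p$. By Khintchine's inequality, the MAE is at least $c_0\mathbb E|Y_K|\ge c\varepsilon K^{1/2-1/p}$.

Together with Section C.1, these cases prove the theorem. ∎

## D Proof of Proposition 4

**Upper bounds.** If $\gamma\omega<1$, take $\tau=\eta=n^{-1/2}$ in (3) and let $n\to\infty$. This gives $\mathcal R(\varepsilon)\le2\varepsilon/(1-\gamma\omega)$.

If $\gamma\omega=1$, take $\tau=\varepsilon$ and $\eta=n^{-1/2}$ in (4). This gives
$$
\mathcal R(\varepsilon)\le\frac\varepsilon\gamma+\frac{2\varepsilon\log(1/\varepsilon)}{\log(1/\gamma)} .
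$$

**Lower bounds.** Fix $r\ge2$, and put $a=\varepsilon(\gamma\omega)^{K-1}/c_0$. In Lemma 5, let $\Delta_1$ equal $a$ on $r-1$ digits and $-(r-1)a$ on the last digit. Take $h_1=a$, and set all other $\Delta_k$ and $h_k$ to zero.

Then $\mathbb E|\Delta_1(I_1)-h_1|=a$, so (10) holds with equality. Also $\mathbb E|Y_k|=2(1-1/r)a$ for every $k$. Hence
$$
\mathcal R(\varepsilon)\ge2\Big(1-\frac1r\Big)\varepsilon\sum_{j=0}^{K-1}(\gamma\omega)^j ,
$$
provided that (9) holds. Condition (9) reads $(r-1)\varepsilon\omega^{K-1}\le c_0(1-\gamma)/2$. As $\varepsilon\to0$, it allows $K=(1+o(1))\log(1/\varepsilon)/\log\omega$. Letting $\varepsilon\to0$ and then $r\to\infty$ gives both lower bounds. The construction uses one action per state, so it also covers policy evaluation. ∎

## E Technical Results

**Lemma 6.** Suppose that Assumption 1 holds, and let $(\varphi,\tau,\eta)$ be as in Section 2.2. There is a random variable $\Xi$ with $\mathbb Ee^\Xi\le M$ for which (2) holds.

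*Proof.* We have $|\delta_t|\le1$, so every update factor lies in $[1/2,3/2]$. By the definition of $g_t$, the update preserves the total weight. For our fixed $f$, put
$$
U_t=\eta\,\varphi\Big(\frac{f(X_t)-g_t(X_t)}\tau\Big)\delta_t .
$$
Then
$$
\prod_{t=1}^n(1+U_t)=|\mathcal F|\,w_{n+1}(f)\le M .
$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ transitions, and define $\Xi=\sum_t\mathbb E_t[U_t-2U_t^2]$. For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
$$
\mathbb E_t\big[(1+U_t)^{-1}\big]\le\exp\big(-\mathbb E_t[U_t-2U_t^2]\big).
$$
Iterated conditioning gives $\mathbb E\big[e^\Xi\prod_t(1+U_t)^{-1}\big]\le1$, and so $\mathbb Ee^\Xi\le M$.

Now put
$$
y'=\frac{\max_aq^\star(S',a)-\max_ag_t(S',a)}\tau .
$$
By the Bellman equation for $q^\star$, the temporal difference of $g_t$ has the same conditional mean given $X$ as $\tau(y-\gamma y')$. Since $g_t$ depends only on the first $t-1$ transitions,
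$$
\frac\Xi n\ge\eta\tau\,\bar{\mathbb E}\big[\varphi(z)(y-\gamma y')\big]-2\eta^2\,\bar{\mathbb E}\varphi(z)^2.\tag{11}
$$

Convexity gives $\Phi(\gamma y')\ge\Phi(z)+\varphi(z)(\gamma y'-z)$. By the definition of $B$, it follows that
$$
\varphi(z)(y-\gamma y')\ge\Phi(y)-\Phi(\gamma y')-B(y,z).\tag{12}
$$

Finally, let $\pi_t(s)$ maximize $|q^\star-g_t|(s,\cdot)$. Then $\tau|y'|\le|q^\star-g_t|(S',\pi_t(S'))$. The function $\Phi$ is nonnegative, even and nondecreasing on $[0,\infty)$. Applying Assumption 1 to each $\pi_t$ therefore gives
$$
\bar{\mathbb E}\Phi(\gamma y')\le\omega\,\bar{\mathbb E}\Phi(\gamma y).
$$
Combining this with (11) and (12), and dividing by $\eta\tau$, proves (2). ∎
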